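# Short Proofs of the Finite-Horizon Approximation Theorems for Discounted Mean-Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Aydın, Başar and Saldi proved that, in discounted discrete-time mean-field games (MFGs) on compact spaces with Lipschitz data, every accumulation point of finite-horizon mean-field equilibria (MFE), as the horizon grows, is an infinite-horizon MFE. We prove this by truncating the cost, assuming only compact metric spaces, a continuous cost and a weakly continuous transition kernel. We also give short proofs of their two quantitative theorems on finite-horizon regularized games with finitely many states and actions and Lipschitz data. The spectral radius and Perron eigenvector of their contraction matrix come from summing one geometric series, for every horizon above an explicit threshold. Under their restrictions on the Lipschitz coefficients, the exponential error bound and the uniqueness criterion come from one induction in time.

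## 1 Introduction

This note concerns the approximation of infinite-horizon MFE by finite-horizon ones. An infinite-horizon equilibrium couples a forward equation for the population with a backward equation that has no terminal time, so it is natural to solve a truncated game instead. The main approximation theorem of Aydın, Başar and Saldi [1, Theorem 7] justifies this: limits of finite-horizon equilibria are equilibria. The quantitative half of their work rests on a description of the spectral radius of a contraction matrix [1, Theorem 2], from which they derive an error bound [1, Theorem 5]. The proofs are long, which raises a question.

> **Q)** Can these theorems be proved without compactness of the $Q$-functions and without locating the roots of a characteristic polynomial?

We show that all three can. The proofs are essentially independent of each other and use no result of [1]. A reader interested only in the approximation theorem needs only Sections 2 and 4.

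### 1.1 Literature Review

#### 1.1.1 Contraction Conditions and Error Bounds

The Lipschitz estimates for regularized MFGs go back to [5] and were adapted to finite horizons in [1]. To analyze the resulting matrix, [1] passes to a tridiagonal matrix that depends on the unknown eigenvalue. It then locates the roots of a polynomial of degree $2T$ and excludes a spurious branch by contradiction. Its error bound requires further asymptotics of the left Perron eigenvector.

Aydın and Başar [2] treat several populations, using generating functions and complex analysis. They obtain a variational contraction condition and, through a Lyapunov function, convergence rates under weaker restrictions than those of [1]. The function $\Phi$ in Section 3.3 is their single-population criterion [2, Corollary 1] after a change of variable. A continuous-time analogue based on exponentially weighted metrics appears in [4], and terminal value problems are studied in [3].

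We borrow two classical devices. The first is to build an eigenvector of a Toeplitz matrix from two conjugate geometric sequences, as in [9]; the form of the eigenvector here was found in [1]. The second is to propagate an invariant cone through a forward-backward system, as in the Riccati sweep for two-point boundary value problems.

#### 1.1.2 Limits of Equilibria

The proof of [1, Theorem 7] builds on [6, 7]. It extracts convergent $Q$-functions by the Arzelà–Ascoli theorem, shows by a portmanteau argument that the limit measures are carried by minimizers, and applies a verification theorem. We use instead the truncation idea of Fudenberg and Levine [8]: an equilibrium for one long horizon is an approximate equilibrium for another.

### 1.2 Contributions

1. In Section 3.2 we prove [1, Theorem 2] (our Theorem 1). One use of the intermediate value theorem produces the eigenvector, which we then check directly. The unspecified threshold on the horizon in [1] becomes explicit.
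2. In Section 3.3 we prove [1, Theorem 5] (our Theorem 2), for every horizon and with explicit constants.
3. In Section 4 we prove [1, Theorem 7] (our Theorem 3), without its Lipschitz hypothesis [1, Assumption 4] and without convexity of the action space.

We do not revisit the results of [1] on stationary equilibria.

## 2 Preliminaries

### 2.1 Finite- and Infinite-Horizon MFGs

Let $X$ and $A$ be compact metric spaces. Spaces of probability measures carry the weak topology, and $\mathcal P(X)^\infty$ carries the product topology. Fix $\mu_0\in\mathcal P(X)$ and $0\le\beta<1$.

**Assumption 1.** The cost $c:X\times A\times\mathcal P(X)\to\mathbb R$ and the kernel $p:X\times A\times\mathcal P(X)\to\mathcal P(X)$ are continuous.

A Markov policy $\boldsymbol\sigma=(\sigma_t)$ and a flow $\mathbf m=(m_t)\in\mathcal P(X)^\infty$ generate the process
$$x_0\sim\mu_0,\qquad a_t\sim\sigma_t(\cdot|x_t),\qquad x_{t+1}\sim p(\cdot|x_t,a_t,m_t).$$
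For a horizon $1\le T\le\infty$, put
$$J_T(\boldsymbol\sigma,\mathbf m)=E\sum_{t<T}\beta^tc(x_t,a_t,m_t),\qquad J_T^*(\mathbf m)=\inf_{\boldsymbol\sigma}J_T(\boldsymbol\sigma,\mathbf m).$$

A pair $(\boldsymbol\pi,\boldsymbol\mu)$ whose flow starts at $\mu_0$ is an *MFE with horizon $T$* if $J_T(\boldsymbol\pi,\boldsymbol\mu)=J_T^*(\boldsymbol\mu)$ and
$$\mu_{t+1}=\int p(\cdot|x,a,\mu_t)\,(\pi_t\otimes\mu_t)(dx,da)\qquad(t<T),\tag{1}$$
where $(\pi_t\otimes\mu_t)(dx,da)=\pi_t(da|x)\mu_t(dx)$. Entries beyond the horizon are arbitrary.

### 2.2 Dynamic Programming

We use the standard dynamic programming theorem [10, Chapters 3–4]; see also [6, Section 3]. For fixed $\mathbf m$ and $T\le\infty$, consider
$$Q_t(x,a)=c(x,a,m_t)+\beta\int V_{t+1}(y)\,p(dy|x,a,m_t),\qquad V_t=\min_aQ_t(\cdot,a)\qquad(t<T),\tag{2}$$
with $Q_T=V_T=0$ if $T<\infty$. These equations have a unique uniformly bounded solution. It satisfies $\|Q_t\|_\infty\le\|c\|_\infty/(1-\beta)$ and
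$$J_T^*(\mathbf m)=\int V_0\,d\mu_0.\tag{3}$$
For $\beta>0$, a policy is optimal exactly when $a_t$ minimizes $Q_t(x_t,\cdot)$ almost surely for every $t<T$. Section 4 uses only (2) and (3) with $T<\infty$.

## 3 Quantitative Results for Regularized MFGs

### 3.1 The Regularized Game

In this section $X$ and $A$ are finite, $0<\beta<1$, and $\|\cdot\|_{\rm TV}=\frac12\|\cdot\|_1$.

**Assumption 2.** There are $L_1,K_1>0$ with $\beta K_1<2$ such that
$$|c(x,a,m)-c(x',a',m')|\le L_1D,\qquad \|p(\cdot|x,a,m)-p(\cdot|x',a',m')\|_1\le K_1D$$
for all arguments, where $D=1_{\{x\ne x'\}}+2\cdot1_{\{a\ne a'\}}+\|m-m'\|_1$.

This is [1, Assumption 1]. The restrictions on $\beta,L_1,K_1$ are those needed for the formulas in [1] to be defined.

Let $\Omega:\mathcal P(A)\to\mathbb R$ be continuous and $\rho$-strongly convex for $\|\cdot\|_1$, with $\rho>0$. As in [2], this means that for $\tau\in[0,1]$,
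$$\Omega(\tau u+(1-\tau)u')\le\tau\Omega(u)+(1-\tau)\Omega(u')-\tfrac\rho2\tau(1-\tau)\|u-u'\|_1^2.$$
The *regularized game* has action space $\mathcal P(A)$, cost $C+\Omega$ and kernel $P$, where
$$C(x,u,m)=\sum_au(a)c(x,a,m),\qquad P(\cdot|x,u,m)=\sum_au(a)p(\cdot|x,a,m).$$
It satisfies Assumption 1. All equilibria and $Q$-functions in this section belong to this game.

Put $M=\|C+\Omega\|_\infty$ and
$$\bar L=\frac{L_1}{1-\beta K_1/2},\qquad \bar K=\frac{3K_1}2+\frac{K_1\bar L}{2\rho(1-\beta)},\qquad \kappa=\frac{K_1\bar L}{\rho},\qquad \hat K=\bar K+\kappa.$$
We abbreviate
$$\gamma=\sqrt{\kappa/\hat K}\in(0,1),\qquad \Lambda=\beta\hat K(1+\gamma)^2=\beta\Big(\sqrt{\hat K}+\sqrt{\hat K-\bar K}\Big)^2.$$
Thus $\kappa=\hat K\gamma^2$ and $\bar K=\hat K(1-\gamma^2)$.

### 3.2 The Spectral Radius of the Contraction Matrix

For $T\ge2$, the contraction matrix $A_T$ of [1] has one row and one column for each time $1,\dots,T-1$. It is given by
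$$(A_Tv)_j=\hat Kv_{j-1}+\kappa\sum_{k=j}^{T-1}\beta^{k-j+1}v_k\qquad(1\le j\le T-1),\qquad v_0:=0.\tag{4}$$
Write $\lambda_T$ for its spectral radius, and set
$$F(\theta)=\sqrt{\hat K\beta}\cos\theta+\sqrt{(\hat K\cos^2\theta-\bar K)\beta}=\sqrt{\hat K\beta}\,\Big(\cos\theta+\sqrt{\gamma^2-\sin^2\theta}\Big).$$

**Theorem 1.** *Suppose that Assumption 2 holds and $T\ge\pi/\gamma$. There is an angle $\theta\in\big(\frac{\pi}{2T-1},\frac\pi T\big)$ with the following properties.*

*(a) We have $\lambda_T=-\bar K\beta+2\sqrt{\lambda_T\beta\hat K}\cos\theta$ and*
$$F\Big(\frac\pi T\Big)\le\sqrt{\lambda_T}=F(\theta)\le F\Big(\frac{\pi}{2T-1}\Big).$$

*(b) The right Perron eigenvectors of $A_T$ are the multiples of*
$$v_j=\Big(\frac{\hat K}{\lambda_T\beta}\Big)^{j/2}\sin(j\theta),\qquad 1\le j\le T-1.$$

The idea is to apply (4) to the imaginary part of a geometric sequence. We choose the ratio so that the end term of the geometric sum is real and drops out.

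*Proof.* Let $g(\theta)=\gamma\sin T\theta-\sin\theta$ and $\alpha=\pi/(2T-1)$. Since $T\alpha=(\pi+\alpha)/2$ and $\alpha<\gamma$,
$$g(\alpha)=\cos\tfrac\alpha2\,\big(\gamma-2\sin\tfrac\alpha2\big)>0>g(\pi/T).$$
Choose a zero $\theta\in(\alpha,\pi/T)$ of $g$. Then
$$s:=e^{i\theta}-\gamma e^{iT\theta}$$
is real. As $\pi/2<T\theta<\pi$, it equals $\cos\theta+\sqrt{\gamma^2-\sin^2\theta}>0$.

Put $z=e^{i\theta}/s$, so that $1-z=-\gamma e^{iT\theta}/s$. Then $z^T/(1-z)$ is real. Also $|z|=1/s$ and $|1-z|=\gamma/s$, which gives
$$\frac1z+\frac{\gamma^2}{1-z}=s^2\bar z+s^2(1-\bar z)=s^2.$$
Let $v_j=\beta^{-j}\operatorname{Im}z^j=(\beta s)^{-j}\sin j\theta$. This vanishes at $j=0$ and is positive for $1\le j\le T-1$. By (4),
$$(A_Tv)_j=\hat K\beta^{1-j}\operatorname{Im}\Big(z^{j-1}+\gamma^2\,\frac{z^j-z^T}{1-z}\Big)=\hat K\beta^{1-j}s^2\operatorname{Im}z^j=\beta\hat Ks^2\,v_j.$$

The matrix $A_T$ is nonnegative, and it is irreducible because its first row and subdiagonal are positive. For such a matrix, a positive eigenvector belongs to the spectral radius and spans its eigenspace (Perron–Frobenius [11, Chapter 8]). Hence $\lambda_T=\beta\hat Ks^2=F(\theta)^2$, and (b) follows.

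Multiplying $s^2-2s\cos\theta+1=|s-e^{i\theta}|^2=\gamma^2$ by $\beta\hat K$ gives the identity in (a). The bounds hold because $\pi/T\le\gamma<1$ makes $F$ real and decreasing on $[0,\pi/T]$. ∎

Since $A_T$ is a principal submatrix of the nonnegative matrix $A_{T+1}$, the sequence $(\lambda_T)$ is nondecreasing. By Theorem 1 its limit is $F(0)^2=\Lambda$. In particular $\lambda_T\le\Lambda$ for all $T\ge2$.

### 3.3 Error Bounds Between Finite- and Infinite-Horizon Equilibria

For $\eta>\beta$, define
$$\Phi(\eta)=\eta\Big(\bar K+\frac{\kappa}{1-\beta/\eta}\Big).$$

**Theorem 2.** *Suppose that Assumption 2 holds. Let $(\mu_t,Q_t)$ and $(\mu_t^T,Q_t^T)$ be the flows and $Q$-functions of any MFE with horizons $\infty$ and $T<\infty$, both started at $\mu_0$.*

*(a) If $\eta>\beta$ and $\Phi(\eta)\le1$, then for $0\le t<T$,*
$$2\bar L\,\|\mu_t-\mu_t^T\|_{\rm TV}\le\|Q_t-Q_t^T\|_\infty\le\frac{M}{1-\beta}\,\eta^{T-t}.$$
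*If also $\eta<1$, an infinite-horizon MFE exists, and its joint laws $(\pi_t\otimes\mu_t)_t$ are unique.*

*(b) Suppose that $\Lambda\le1$ and that, for some $\varepsilon\in(0,1)$,*
$$\frac{\sqrt{\hat K}}{\sqrt{\hat K}+\sqrt{\hat K-\bar K}}>\beta^{1-\varepsilon}.\tag{5}$$
*Then existence and uniqueness hold as in (a), and for $T\ge2$ and $0\le t<T$,*
$$\|\mu_t-\mu_t^T\|_{\rm TV}\le\frac{M}{2\bar L(1-\beta)}\Big(\frac{\hat K}{\lambda_T\beta}\Big)^{t/2}\beta^{\varepsilon T}.$$

Part (b) contains [1, Theorem 5], which assumes (5), $\Lambda<1$ and large $T$, and has an extra factor $(2T-1)/(T-t)\ge1$.

We need the one-step Lipschitz estimates of [5] and [1, Lemmas 3 and 4]. Appendix A proves them in full.

**Lemma 1.** *Suppose that Assumption 2 holds, and let $T<\infty$. Take two MFE started at $\mu_0$, each with a finite or infinite horizon at least $T$. Put $d_t=\bar L\|\mu_t-\mu_t'\|_1$ and $e_t=\|Q_t-Q_t'\|_\infty$. Then*
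$$e_t\le d_t+\beta e_{t+1},\qquad d_{t+1}\le\bar Kd_t+\kappa e_t\qquad(0\le t<T).\tag{6}$$

*Proof of Theorem 2.* (a) Put $q=1-\beta/\eta\in(0,1)$. In the setting of Lemma 1, we claim that $d_t\le qe_t$ for $0\le t\le T$. This holds at $t=0$ because $d_0=0$. If it holds at some $t<T$, the first inequality in (6) gives $e_t\le\eta e_{t+1}$. The second then gives
$$d_{t+1}\le(\bar Kq+\kappa)\,\eta e_{t+1}=\Phi(\eta)\,qe_{t+1}\le qe_{t+1}.$$
This proves the claim and shows that
$$d_t\le e_t\le\eta^{T-t}e_T.\tag{7}$$
For horizons $\infty$ and $T$ we have $e_T=\|Q_T\|_\infty\le M/(1-\beta)$, so (7) is the stated bound.

Now let $\eta<1$. For two infinite-horizon MFE, $e_T\le2M/(1-\beta)$ for every $T$, so (7) forces their flows and $Q$-functions to agree. Each $Q_t(x,\cdot)$ is a linear function plus $\Omega$, and so has a unique minimizer $u_t(x)$. Hence the joint laws agree.

For existence, fix $T<\infty$ and $m_0=\mu_0$. The unique minimizers $u_t(x)$ in (2) depend continuously on $\mathbf m$. By Brouwer's theorem, the map
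$$(m_{t+1})_{t<T}\mapsto\Big(\sum_xm_t(x)P(\cdot|x,u_t(x),m_t)\Big)_{t<T}$$
has a fixed point, which gives an MFE with horizon $T$. By compactness, the joint laws of these equilibria converge along a subsequence $T_k\to\infty$. The limit is an MFE by Theorem 3 below.

(b) Take $\eta=\beta(1+\gamma)$. Then $1-\beta/\eta=\gamma/(1+\gamma)$, so
$$\Phi(\eta)=\eta\hat K\big(1-\gamma^2+\gamma(1+\gamma)\big)=\Lambda\le1.$$
Condition (5) says that $\eta<\beta^\varepsilon<1$. Finally, $\eta^{-2}=\hat K/(\Lambda\beta)\le\hat K/(\lambda_T\beta)$. Substitute these two bounds into $\eta^{T-t}$ in (a). ∎

## 4 Accumulation Points of Finite-Horizon Equilibria

We return to compact metric spaces $X$ and $A$ and to $0\le\beta<1$. No regularizer is needed.

**Theorem 3.** *Suppose that Assumption 1 holds. Let $(\boldsymbol\pi^k,\boldsymbol\mu^k)$ be MFE started at $\mu_0$ with finite horizons $T_k\to\infty$. Suppose that, for every $t$, the measures $\pi_t^k\otimes\mu_t^k$ converge weakly, and disintegrate the limit as $\pi_t\otimes\mu_t$. Then $(\boldsymbol\pi,\boldsymbol\mu)$ is an infinite-horizon MFE.*

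Since $\mathcal P(X\times A)^\infty$ is metrizable, this covers every accumulation point as $T\to\infty$, however the equilibria are extended beyond their horizons.

We use one elementary fact. If $Y,Z$ are compact metric spaces and $f\in C(Y\times Z)$, then $z\mapsto f(\cdot,z)$ is continuous in the uniform norm. Consequently,
$$(\nu,z)\mapsto\int f(y,z)\,\nu(dy)\quad\text{and}\quad z\mapsto\min_yf(y,z)\quad\text{are continuous}\tag{8}$$
on $\mathcal P(Y)\times Z$ and on $Z$, respectively.

*Proof of Theorem 3.* Taking marginals gives $\boldsymbol\mu^k\to\boldsymbol\mu$, so $\boldsymbol\mu$ starts at $\mu_0$. For $g\in C(X)$, the function $(x,a,m)\mapsto\int g(y)\,p(dy|x,a,m)$ is continuous. By (8), equation (1) therefore passes to the limit, and $(\boldsymbol\pi,\boldsymbol\mu)$ satisfies it for all $t$.

Fix $n<\infty$. By (1) and induction, the process generated by $(\boldsymbol\pi,\boldsymbol\mu)$ has $(x_t,a_t)\sim\pi_t\otimes\mu_t$. Thus
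$$J_n(\boldsymbol\pi,\boldsymbol\mu)=\sum_{t<n}\beta^t\int c(x,a,\mu_t)\,(\pi_t\otimes\mu_t)(dx,da),$$
and the same formula holds for $(\boldsymbol\pi^k,\boldsymbol\mu^k)$ once $T_k\ge n$. So $J_n(\boldsymbol\pi^k,\boldsymbol\mu^k)\to J_n(\boldsymbol\pi,\boldsymbol\mu)$ by (8).

Applying (8) at each of the $n$ steps of (2) shows that the horizon-$n$ value $V_0$ is jointly continuous in $(x,\mathbf m)$. So $J_n^*(\boldsymbol\mu^k)\to J_n^*(\boldsymbol\mu)$ by (3).

Put $r_n=\|c\|_\infty\beta^n/(1-\beta)$. For $n\le T\le\infty$ we have $|J_T-J_n|\le r_n$ for every policy and flow, and hence $|J_T^*-J_n^*|\le r_n$. For $T_k\ge n$, optimality at horizon $T_k$ therefore gives
$$J_n(\boldsymbol\pi^k,\boldsymbol\mu^k)\le J_n^*(\boldsymbol\mu^k)+2r_n.$$
Let $k\to\infty$ and then $n\to\infty$. We obtain $J_\infty(\boldsymbol\pi,\boldsymbol\mu)\le J_\infty^*(\boldsymbol\mu)$, so $\boldsymbol\pi$ is optimal for $\boldsymbol\mu$. ∎

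## 5 Conclusion

For continuous data on compact spaces, limits of finite-horizon equilibria are equilibria because optimal costs over a fixed number of stages are continuous and discounted tails are uniformly small. For finite regularized games with Lipschitz data, the spectral theorem of [1] reduces to the equation $\sin\theta=\gamma\sin T\theta$. Under the stated restrictions on the coefficients, the error bound reduces to propagating the inequality $d_t\le qe_t$.

## Appendix A. Proof of Lemma 1

For probability vectors $\nu,\nu'$ and a function $f$,
$$|\langle f,\nu-\nu'\rangle|\le(\max f-\min f)\,\|\nu-\nu'\|_{\rm TV}.\tag{9}$$
Taking $f=R(B|\cdot)$ for a stochastic kernel $R$ and maximizing over sets $B$ gives Dobrushin's inequality
$$\|\nu R-\nu'R\|_1\le\max_{y,y'}\|R(\cdot|y)-R(\cdot|y')\|_{\rm TV}\,\|\nu-\nu'\|_1.\tag{10}$$
Use Assumption 2 to change $(x,m)$, and (10) with the kernel $a\mapsto p(\cdot|x',a,m')$ to change $u$. This yields
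$$\|P(\cdot|x,u,m)-P(\cdot|x',u',m')\|_{\rm TV}\le\tfrac{K_1}2\big(1_{\{x\ne x'\}}+\|u-u'\|_1+\|m-m'\|_1\big).\tag{11}$$

*The backward inequality.* For either equilibrium, let
$$\omega=\sup_{t,x,x',u}|Q_t(x,u)-Q_t(x',u)|<\infty.$$
Every $V_t$ has oscillation at most $\omega$. So (2), (9) and (11) give $\omega\le L_1+\beta K_1\omega/2$, that is, $\omega\le\bar L$.

Now compare (2) for the two equilibria, with $\delta_t=\|\mu_t-\mu_t'\|_1$. By (9), (11) and $\|V_{t+1}-V_{t+1}'\|_\infty\le e_{t+1}$,
$$e_t\le\big(L_1+\tfrac{\beta K_1}2\bar L\big)\delta_t+\beta e_{t+1}=d_t+\beta e_{t+1}.$$

*The forward inequality.* Let $u$ and $u'$ minimize $G=\langle h,\cdot\rangle+\Omega$ and $G'=\langle h',\cdot\rangle+\Omega$ over $\mathcal P(A)$. Strong convexity gives $G(u')-G(u)\ge\frac\rho2\|u-u'\|_1^2$, and the same lower bound for $G'(u)-G'(u')$. Adding these gives $\rho\|u-u'\|_1^2\le\langle h-h',u'-u\rangle$. Therefore
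$$\rho\|u-u'\|_1\le\|h-h'\|_\infty=\|G-G'\|_\infty.$$
The functions $Q_t(x,\cdot)$ and $Q_t'(x,\cdot)$ have this form for $t<T$, so their minimizers satisfy
$$\|u_t(x)-u_t(x')\|_1\le\bar L/\rho,\qquad\|u_t(x)-u_t'(x)\|_1\le e_t/\rho.$$

Let $R(\cdot|x)=P(\cdot|x,u_t(x),\mu_t)$, and define $R'$ likewise. Optimality and (1) give $\mu_{t+1}=\mu_tR$ and $\mu_{t+1}'=\mu_t'R'$. By (10) and (11),
$$\begin{aligned}\delta_{t+1}&\le\|\mu_tR-\mu_t'R\|_1+\|\mu_t'R-\mu_t'R'\|_1\\&\le\frac{K_1}2\Big(1+\frac{\bar L}\rho\Big)\delta_t+K_1\Big(\frac{e_t}\rho+\delta_t\Big)\le\bar K\delta_t+\frac{K_1}\rho e_t.\end{aligned}$$
Multiplying by $\bar L$ gives the second inequality in (6). ∎
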